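# A Short Proof of the Kernel Formula for Tripartite Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Textual entailment rules with variables can be learned from sentence pairs, provided that the learner can count the rule fragments that two pairs share. Zanzotto, Dell'Arciprete and Moschitti represent the pairs as tripartite directed acyclic graphs (tDAGs) and express this count as a signed sum of products of tree kernels. Their proof projects sets of subgraphs on constraints, studies the unions, intersections and products of the projections, and applies inclusion-exclusion.

In this paper, we derive the formula by summing one elementary identity about its coefficients. The same identity gives, by substitution, the recursion used to compute the coefficients. Common subgraphs are counted with multiplicity, as they are by the tree kernels with which the formula is evaluated. We show that this is necessary: if multiplicities are dropped, as in the printed set notation, both the formula and a lemma of the original proof can fail. We also prove the set version whenever that lemma holds.

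## 1. Introduction

Recognizing textual entailment means deciding whether a text implies a hypothesis. Many such implications follow rules with variables, for example "*feed Y Z* → *Y eat Z*". A kernel machine can learn these rules if its kernel compares the parse trees of two sentence pairs while matching variables consistently in the text and in the hypothesis. Because of this consistency requirement, the kernel is not just a product of two tree kernels.

The main theorem of Zanzotto, Dell'Arciprete and Moschitti [10, Theorem 4.2] says that it is a linear combination of such products:

$$K(G_1,G_2)=\sum_{c\in C^*}K_S(\tau_1,\tau_2,c)\,K_S(\gamma_1,\gamma_2,c)\,N(c).$$

In this paper, we prove the theorem by reading its right-hand side as a weighted count of pairs of tree matchings. A two-line calculation shows that a consistent pair has weight 1 and an inconsistent pair has weight 0. No result of [10] is assumed.

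Section 2 reviews earlier work and Section 3 recalls tDAGs. Section 4 gives the proof, which consists of Lemmas 4.1 and 4.2 and Theorem 4.1. Section 5 examines the counting convention, Section 6 compares the two proofs, and Section 7 concludes.

## 2. Background and related work

### 2.1. Kernels for trees and sentence pairs

The tree kernel of Collins and Duffy [2] is the dot product of two vectors of fragment counts. A fragment that occurs $p$ times in one tree and $q$ times in the other thus contributes $pq$. Kriege and Mutzel [4] study kernels that count isomorphisms between subgraphs, and we adopt this language.

Zanzotto and Moschitti [6, 11] extended tree kernels to sentence pairs with variables by maximizing over the correspondences between variables. Zanzotto and Dell'Arciprete [9] introduced tDAGs and their kernel, which [10] develops in full. The proof in [10] is the closest earlier work, and we know of no later simplification of it.

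### 2.2. Inclusion-exclusion and its coefficients

The combinatorial ideas used here are classical. Grouping equal intersections in an inclusion-exclusion formula produces, up to sign, values of a Möbius function ([7]; see also [1, Proposition 2.8]). Checking such a formula one element at a time is the textbook method, and Goaoc et al. [3, Lemma 2.1 and Remark 2.5] use it to characterize valid coefficients and obtain a recursion for them. Equation (5) below is a matrix factorization of the kind used for semilattices by Lindström [5] and Wilf [8]. Our contribution is to apply the elementwise check to correspondences between variables, where it needs no facts about sets of subgraphs.

## 3. Representing sentence pairs and their fragments

The two parse trees of a sentence pair are linked through extra nodes, which play the role of variables.

**Definition 3.1.** A *tDAG* consists of two disjoint finite rooted labeled trees, a finite set $A$ of unlabeled nodes called *anchors*, and edges from tree nodes to anchors. Each tree, with its edges to $A$, is an *extended tree*. We write $G=(\tau,\gamma)$, where $\tau$ and $\gamma$ are the two extended trees.

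**Definition 3.2.** A *fragment* of an extended tree $\theta$ is a subtree, together with the edges from its nodes to anchors and the anchors that these edges reach. The set of admitted fragments is $\mathcal S(\theta)$. The set $\mathcal S(G)$ consists of the subgraphs $(t,u)$ of $G$ with $t\in\mathcal S(\tau)$ and $u\in\mathcal S(\gamma)$.

Usually the admitted subtrees are those made of complete productions [2]. The theorem holds for any choice.

An *isomorphism* is a bijection between node sets that sends anchors to anchors, preserves labels, and preserves edges in both directions. If the trees are ordered, it also preserves the order of children. As in [10, Section 4.2], an isomorphism of tDAGs sends the first tree to the first and the second to the second.

## 4. A short proof of the kernel formula

In this section, we define the kernels (Section 4.1), split an isomorphism into its two sides (Section 4.2), and prove the formula (Section 4.3). We then describe how its terms are computed (Section 4.4).

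Fix two tDAGs $G_1=(\tau_1,\gamma_1)$ and $G_2=(\tau_2,\gamma_2)$ with anchor sets $A_1$ and $A_2$. Functions are regarded as sets of pairs. The symbol $[Q]$ is 1 if the statement $Q$ holds and 0 otherwise.

### 4.1. Kernel functions and constraints

**Definition 4.1.** Let $X_1,X_2$ be two extended trees or two tDAGs. A *matching* of $X_1$ with $X_2$ is an isomorphism from a member of $\mathcal S(X_1)$ onto a member of $\mathcal S(X_2)$. We write $M_\tau$ for the set of matchings of $\tau_1$ with $\tau_2$, and $M_\gamma$ for those of $\gamma_1$ with $\gamma_2$.

**Definition 4.2.** A *constraint* is a one-to-one relation $c\subseteq A_1\times A_2$, i.e., a partial bijection. The constraint *induced* by a matching $f$ is $d(f)=f\cap(A_1\times A_2)$.

Every subset of a constraint is a constraint.

**Definition 4.3.** The kernel $K(G_1,G_2)$ is the number of matchings of $G_1$ with $G_2$. For a constraint $c$ and $\theta\in\{\tau,\gamma\}$, the *constrained tree kernel* is

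$$K_S(\theta_1,\theta_2,c)=\sum_{f\in M_\theta}[d(f)\subseteq c].\tag{1}$$

Thus $K$ counts common subgraphs with multiplicity. If $m_\rho(G)$ is the number of members of $\mathcal S(G)$ of isomorphism type $\rho$, then

$$K(G_1,G_2)=\sum_\rho|\mathrm{Aut}(\rho)|\,m_\rho(G_1)\,m_\rho(G_2),$$

so $K$ is a valid kernel (cf. [4, Theorem 2]). For ordered trees with at most one anchor per node, every $|\mathrm{Aut}(\rho)|$ is 1, and $K$ is the plain dot product of fragment counts.

### 4.2. Splitting an isomorphism between tDAGs

Call a pair $(f,g)\in M_\tau\times M_\gamma$ *consistent* if $d(f)\cup d(g)$ is a constraint.

**Lemma 4.1.** The map $(f,g)\mapsto f\cup g$ is a bijection from the consistent pairs to the matchings of $G_1$ with $G_2$.

**Proof:**
The two sides of a tDAG share only anchors, so $f\cup g$ is one-to-one exactly when $d(f)\cup d(g)$ is. In that case it is an isomorphism, because every node and every edge lies in one of the two sides. Conversely, an isomorphism from $(t_1,u_1)$ onto $(t_2,u_2)$ maps the tree nodes of $t_1$, and hence the anchors attached to them, onto those of $t_2$. The same holds for $u_1$ and $u_2$. Restriction to the two sides is therefore the inverse map. □

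### 4.3. General idea for the proof

#### 4.3.1. Intuitive explanation

Take the two constraints of the example in [10], $c_1=\{(1,1),(2,2)\}$ and $c_2=\{(1,1),(2,3)\}$. The formula adds the products of tree kernels at $c_1$ and $c_2$ and subtracts the product at $c_1\cap c_2$. The product at $c$ counts a pair $(f,g)$ exactly when $d(f)\cup d(g)\subseteq c$. Hence the total weight of a pair depends only on this union:

| $d(f)\cup d(g)$ | consistent | weight |
|---|---|---|
| $\{(1,1)\}$ | yes | $1+1-1=1$ |
| $\{(1,1),(2,2)\}$ | yes | $1+0-0=1$ |
| $\{(1,1),(2,2),(2,3)\}$ | no | $0+0-0=0$ |

The coefficients act as a test of consistency. We now show that they always do.

#### 4.3.2. Formalization

**Definition 4.4.** A set of constraints $C=\{c_1,\dots,c_n\}$ is a *set of alternative constraints* if, for every consistent pair $(f,g)$, some $c_i$ contains $d(f)\cup d(g)$. For nonempty $J\subseteq\{1,\dots,n\}$, let $c(J)=\bigcap_{i\in J}c_i$. Let $C^*$ be the set of all the $c(J)$, and put

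$$N(c)=\sum_{J\neq\emptyset,\ c(J)=c}(-1)^{|J|-1}.\tag{2}$$

The set $C$ specified in [10, Section 4.4.2] consists of the maximal sets among the unions $d(f)\cup d(g)$ of consistent pairs. It satisfies the definition, because each member of a finite family lies in a maximal one. The condition $J\ne\emptyset$ is implicit in [10], as its Equation (6) shows.

**Lemma 4.2.** For every $d\subseteq A_1\times A_2$,

$$\sum_{c\in C^*}N(c)\,[d\subseteq c]=[d\subseteq c_i\text{ for some }i].\tag{3}$$

**Proof:**
Let $I=\{i: d\subseteq c_i\}$, so that $d\subseteq c(J)$ if and only if $J\subseteq I$. By (2), the left-hand side is

$$\sum_{\emptyset\ne J\subseteq I}(-1)^{|J|-1}=1-\prod_{i\in I}(1-1)=[I\neq\emptyset].\qquad\square$$

**Theorem 4.1.** For any two tDAGs $G_1,G_2$ and any set $C$ of alternative constraints,

$$K(G_1,G_2)=\sum_{c\in C^*}K_S(\tau_1,\tau_2,c)\,K_S(\gamma_1,\gamma_2,c)\,N(c).\tag{4}$$

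**Proof:**
A pair $(f,g)$ is consistent if and only if $d(f)\cup d(g)$ lies in some $c_i$. One direction is Definition 4.4, and the other holds because subsets of constraints are constraints. So (3), with $d=d(f)\cup d(g)$, reads

$$[(f,g)\text{ is consistent}]=\sum_{c\in C^*}[d(f)\subseteq c]\,[d(g)\subseteq c]\,N(c).\tag{5}$$

Sum over all $f\in M_\tau$ and $g\in M_\gamma$. By Lemma 4.1 and (1), the result is (4). □

### 4.4. Computing the terms of the formula

The proof is complete. This subsection connects its terms with the algorithm of [10].

#### 4.4.1. The coefficients

**Corollary 4.1** ([10, Lemma 4.4]). For every $c\in C^*$,

$$N(c)=1-\sum_{c'\in C^*,\ c'\supsetneq c}N(c').$$

**Proof:**
Put $d=c$ in (3). □

The algorithm of [10] also inserts the empty constraint into $C^*$. If it was not already there, its coefficient (2) is 0 and (4) is unaffected.

#### 4.4.2. The constraints and the tree kernels

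Consider ordered trees with at most one anchor per node, and fragments made of complete productions. A matching rooted at nodes $v_1,v_2$ exists only if their productions, anchors included, are isomorphic. Let $p$ be the constraint induced by this isomorphism, and let $v_1^j,v_2^j$ be the $j$-th children, for $1\le j\le k$.

To specify the matching, one chooses for each $j$ either nothing or a matching rooted at $v_1^j,v_2^j$. The only condition is that $p$ and the chosen constraints have a one-to-one union. Hence the set $LC(v_1,v_2)$ of constraints induced by matchings rooted at $v_1,v_2$ consists of the one-to-one unions

$$p\cup d_1\cup\dots\cup d_k,\qquad d_j\in LC(v_1^j,v_2^j)\cup\{\emptyset\}.$$

This lists all the $d(f)$ and $d(g)$, and so yields $C$.

Inside a fixed constraint $c$, the one-to-one condition is automatic. The number of matchings $f$ rooted at $v_1,v_2$ with $d(f)\subseteq c$ is therefore

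$$\Delta_c(v_1,v_2)=[p\subseteq c]\prod_{j=1}^k\bigl(1+\Delta_c(v_1^j,v_2^j)\bigr),$$

with $\Delta_c=0$ at leaves and at non-isomorphic productions. Summing over all node pairs gives (1). This is the recursion of [2] restricted to $c$, which is how [10, Section 4.3.1] proposes to evaluate $K_S$.

## 5. Analysis of the counting convention

Although [10] evaluates $K_S$ by tree kernels, which count multiplicities, it writes both kernels as cardinalities of sets. Its Equation (3) uses the same shorthand for the kernel of [2]. Here we examine what happens if the set notation is taken literally.

Let $P$ be the set of members of $\mathcal S(G_1)$ that are the domain of some matching with $G_2$. Let $P_c$ be the set of those that are the domain of a matching $h$ with $d(h)\subseteq c$. These are the sets of [10, Definitions 4.2 and 4.5]. Define $P^\tau_c$ and $P^\gamma_c$ likewise for the extended trees. The literal statement is

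$$|P|=\sum_{c\in C^*}|P^\tau_c|\,|P^\gamma_c|\,N(c).\tag{6}$$

Its derivation uses [10, Lemma 4.1], stated there without proof, in the form

$$P_{c(J)}=\bigcap_{i\in J}P_{c_i}\qquad\text{for all }J\ne\emptyset.\tag{7}$$

**Example 5.1.** Both (6) and (7) can fail. Write anchors as subscripts, admit the fragments made of complete productions, and let

$$\begin{aligned}
\tau_1&=(X_a\ x), & \tau_2&=(R\ (X_b\ x)\ (X_{b'}\ x)),\\
\gamma_1&=(Y_a\ y), & \gamma_2&=(R\ (Y_b\ y)\ (Y_{b'}\ y)).
\end{aligned}$$

The alternative constraints are $c_1=\{(a,b)\}$ and $c_2=\{(a,b')\}$, with $N(c_1)=N(c_2)=1$ and $N(\emptyset)=-1$. We have $P=P_{c_1}=P_{c_2}=\{G_1\}$, while $P_\emptyset$ is empty. So (7) fails, and (6) reads $1=1+1-0$. Counting isomorphism types gives the same false equation.

Exchanging $G_1$ and $G_2$ changes $|P|$ from 1 to 2, so the literal count is not even symmetric. With multiplicities, $K(G_1,G_2)=2$, as (4) predicts.

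The theorem must therefore be read with multiplicities if it is to hold for all tDAGs. Still, Lemma 4.2 also proves the literal version in every case where the original argument applies.

**Proposition 5.1.** If (7) holds, then so does (6).

**Proof:**
Lemma 4.1 gives $P_c=P^\tau_c\times P^\gamma_c$. So it suffices to show that $\sum_{c\in C^*}N(c)[s\in P_c]=1$ for each $s\in P$. The set $I=\{i:s\in P_{c_i}\}$ is nonempty by Lemma 4.1 and Definition 4.4. Put $d=c(I)$. By (7), $s\in P_d$, so $s\in P_c$ whenever $d\subseteq c$. Conversely, $s\in P_{c(J)}$ implies $J\subseteq I$, and hence $d\subseteq c(J)$. Thus $[s\in P_c]=[d\subseteq c]$ for all $c\in C^*$, and (3) gives the claim. □

## 6. Discussion

Both proofs begin by splitting an isomorphism into its two sides. From there, the proof in [10] introduces the projections $P_c$ and relies on three lemmas about them: an intersection law (its Lemma 4.1), a product decomposition (its Lemma 4.2), and a covering property (its Lemma 4.3). It then invokes inclusion-exclusion and regroups the terms. The recursion for $N(c)$ takes a further calculation, which sorts the index sets by size and manipulates binomial sums.

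Our proof replaces these steps with identity (3), which does not mention graphs. Substituting $d=d(f)\cup d(g)$ gives the theorem, and substituting $d=c$ gives the recursion. No projection is formed, so the intersection law, which is the fragile step, is never needed. The product of tree kernels appears simply because $f$ and $g$ are summed independently.

The cancellation in Lemma 4.2 is the one that underlies inclusion-exclusion, and we do not claim it as new. It is itself a special case of Theorem 4.1: if $M_\tau$ and $M_\gamma$ each contain a single anchor-free matching, then (4) says that $\sum_{J\ne\emptyset}(-1)^{|J|-1}=1$.

## 7. Conclusions

We have proved the tDAG kernel formula for all tDAGs, all choices of admitted fragments and all sets of alternative constraints, by showing that its coefficients test whether two tree matchings are consistent. The same identity yields the recursion for the coefficients. We have also shown that the formula counts common subgraphs with multiplicity and can fail otherwise. The formula itself, and hence the cost of evaluating it, is unchanged.
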